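# Universality and complexity of (b)-, (c)- and (b, c)-strong optimal solutions of interval linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a dichotomy for the seven concepts of strong optimality of an interval linear program with rational data, in each of the three standard types. If the matrix is quantified universally, the strong optimal solutions form a finite union of polyhedra. For the other three concepts, $(\mathbf b)$-, $(\mathbf c)$- and $(\mathbf b,\mathbf c)$-strong optimality, every semialgebraic set defined over the rationals is affinely isomorphic to a set of strong optimal solutions. For the two types with nonnegative variables, the given set must lie in the nonnegative orthant. For these three concepts we also determine the exact complexity of deciding whether a solution exists and of checking a given point. In particular, with equality constraints, existence of a $(\mathbf b)$-strong optimal solution is hard for the existential-universal theory of the reals, and checking one rational point is hard for the universal theory of the reals.

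**MSC:** 90C05, 65G40, 68Q17, 14P10

**Keywords:** Interval linear programming; Strong optimal solutions; Semialgebraic sets; Universality; Theory of the reals

## 1. Introduction

In interval linear programming (IvLP), each coefficient of a linear program ranges independently over an interval [1,2]. Luo and Li [3] classified the optimal solutions of such a problem by quantifying the matrix, the right-hand side and the cost either universally or existentially. Luo, Li and Wang [4] gave finite linear tests for two of the resulting concepts, and proposed finding tests for the remaining strong concepts in all three standard types. Three questions lie behind this programme: what the solution sets look like, whether a solution exists, and how a given point can be checked.

We answer these questions for the three strong concepts in which the matrix may respond to the other data. Up to affine isomorphism, their solution sets are exactly the semialgebraic sets allowed by the sign restrictions on the variables. The other four strong concepts give only finite unions of polyhedra (Theorem 3.2). For the three concepts and the three types, we classify all nine existence problems and all nine checking problems (Theorem 4.1). One consequence is that $(\mathbf b)$-strong optimality with equality constraints has no test of the kind given in [4], unless $\exists\mathbb R=\mathrm{NP}=\mathrm{coNP}$.

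The proofs rest on two devices. A universally quantified right-hand side or cost can impose a linear equation on a solution without supplying a multiplier for that equation. An existentially quantified row can merge several dual constraints into one whose coefficients are coordinates of the solution.

We use the following notation. An interval matrix is a set
$$\mathbf A=[\underline A,\overline A]=\{A\in\mathbb R^{m\times n}:\underline A\le A\le\overline A\},$$
with center $A_c$, radius $A_\Delta$ and rows $\mathbf A_{i,\cdot}$. Interval vectors are written likewise. An interval is *thin* if its endpoints coincide. All endpoints are rational. A set is *semialgebraic* if it is a finite Boolean combination of sets $\{x:p(x)\ge0\}$, where $p$ is a polynomial with rational coefficients.

## 2. Optimal solution concepts and some preliminaries

### 2.1. The concepts and earlier work

An IvLP problem $\mathcal P$ is the family of linear programs $\min c^Tx$, with $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$, whose constraints have one of the types

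- (A) $Ax=b,\ x\ge0$;
- (B) $Ax\le b$;
- (C) $Ax\le b,\ x\ge0$.

Each member of the family is a *realization*. Put $D_k=\mathbb R^k$ for type B, and $D_k=\mathbb R^k_+$ for types A and C.

**Definition 2.1** ([3]). Let $Q$ be a subset of the three symbols $\mathbf A,\mathbf b,\mathbf c$. A vector $x$ is a *$Q$-strong optimal solution* of $\mathcal P$ if every choice of the data in $Q$ can be completed to a realization in which $x$ is optimal. The set of these vectors is denoted by $S_Q(\mathcal P)$.

The case $Q=\emptyset$ is weak optimality, which we do not study. Tests for $(\mathbf A,\mathbf b)$- and $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality appear in [3–5], and more general settings are treated in [6–8]. Hladík [9] characterized $(\mathbf A,\mathbf c)$-strong optimal solutions and showed that they form a finite union of polyhedra. Part (i) of Theorem 3.2 extends his argument. Checking $(\mathbf c)$-strong optimality is known to be coNP-complete when $\mathbf A$ and $\mathbf b$ are thin [10]. Rada, Hladík and Garajová [11] proved that checking weak optimality is polynomial for inequalities and NP-hard for equations. We use their linearization in Lemma 4.1.

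Universality theorems for semialgebraic sets go back to Mnëv [12]. In robust linear optimization, Poss, Kurtz, Goerigk and Henke [13] proved hardness for the existential theory of the reals when the uncertainty set depends on the decision. Here the uncertainty set is a fixed box. To our knowledge, neither universality nor hardness for a theory of the reals has been published for the concepts of Definition 2.1.

### 2.2. Preliminaries

The standard facts on linear inequalities used below can be found in [14].

**Lemma 2.1** (complementary slackness). *A feasible point $x$ of a realization is optimal if and only if there is a vector $y$, nonnegative in types B and C, such that $y_i(A_{i,\cdot}x-b_i)=0$ for all $i$ and the reduced costs $s=c+A^Ty$ satisfy*
$$s=0\quad\text{(type B)},\qquad s\ge0\ \text{ and }\ s_jx_j=0\text{ for all }j\quad\text{(types A, C)}.\tag{1}$$

A *term* is built from variables and rational constants by addition and multiplication. A *quantifier-free formula* is built by $\wedge$ and $\vee$ from atoms $p\ge0$ and $p>0$, where $p$ is a term. Equations and negations are abbreviations. The formula is *linear in $z$* if the term of every atom is written as $p_0+\sum_ip_iz_i$, with $z$ absent from all the $p_i$.

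Quantifiers bind blocks of real variables. A superscript $\ell$ marks blocks in whose variables the formula must be jointly linear. For a prefix $\pi$, let $[\pi]$ be the class of problems that are polynomial-time many-one reducible to the truth of sentences with that prefix. Thus $[\exists]=\exists\mathbb R$, $[\forall]=\forall\mathbb R$ and $[\exists\forall]=\exists\forall\mathbb R$; see [15]. Sontag [16] proved that fully marked prefixes give the levels of the polynomial hierarchy. In particular,
$$[\forall^\ell]=\mathrm{coNP},\quad[\forall^\ell\exists^\ell]=\Pi_2^p,\quad[\exists^\ell\forall^\ell]=\Sigma_2^p,\quad[\exists^\ell\forall^\ell\exists^\ell]=\Sigma_3^p.\tag{2}$$

We need three routine operations.

**Lemma 2.2.** *Let $\varphi$ be linear in the unknowns $z$, and call its other variables parameters. Each of the following can be done in polynomial time by adding unknowns, without changing the parameter values for which $\varphi$ is solvable.*

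- *(E1) Make every parameter $\theta$ occur only in equations $z'=\theta z''$ between two unknowns. No disjunction or strict inequality is added.*
- *(E2) Give every atom the form $q^Tz\ge\eta$, where $\eta\in\{0,1\}$ and $q$ is a vector of terms in the parameters.*
- *(E3) If no atom is strict, replace $\varphi$ by a conjunction of nonstrict linear inequalities and of conditions $\tau'\tau''=0$ on nonnegative unknowns.*

**Proof.** (E1) Write $p_0$ as $p_0z_0$ with $z_0=1$. Split each product by the rules $(p+q)z=pz+qz$ and $(pq)z=p(qz)$. Name every intermediate value by a new unknown, and conjoin the defining equations.

(E2) Add an unknown $\mu$ and the condition $\mu\ge1$. Replace each $p_0$ by $p_0\mu$, and each "$>0$" by "$\ge1$". An old solution multiplied by a large $\mu$ is a new solution. A new solution divided by $\mu$ is an old one.

(E3) Give each subformula $\chi$ an unknown $\delta_\chi\ge0$, and require $\delta_\varphi=0$. For an atom $p\ge0$, require $p+\delta_\chi\ge0$. For $\chi=\chi'\wedge\chi''$, require $\delta_\chi\ge\delta_{\chi'}$ and $\delta_\chi\ge\delta_{\chi''}$. For $\chi=\chi'\vee\chi''$, take new unknowns $\tau',\tau''\ge0$ and require
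$$\delta_\chi+\tau'\ge\delta_{\chi'},\qquad\delta_\chi+\tau''\ge\delta_{\chi''},\qquad\tau'\tau''=0.$$
By induction, $\delta_\chi=0$ implies $\chi$. Conversely, if $\varphi$ holds, take $\delta_\chi=\max(0,-p)$ at atoms, maxima at conjunctions and minima at disjunctions. □

The following systems will be realized as optimality conditions.

**Definition 2.2.** A *multiplier system* $\mathcal M$ has parameters $\xi\in\mathbb R^k$ and $u\in[-1,1]^r$, unknowns $w\in\mathbb R_+^N$, and conditions
$$\sum_{j=0}^k\xi_j\,(g_{ej}^Tw+h_{ej})+\pi_e=0\quad(e=1,\dots,E),\qquad w_iw_{i'}=0\quad((i,i')\in\Gamma).\tag{3}$$
Here $\xi_0=1$, the vectors $g_{ej}$ and numbers $h_{ej}$ are rational, $r\le\min(E,N)$, and $\pi_e=0$ for $e>r$. The system is either *additive*, with $\pi_e=u_e$ for all $e\le r$, or *multiplicative*, with $\pi_e=u_ew_e$ for all $e\le r$. It is *convex* if $\Gamma=\emptyset$. Put
$$V(\mathcal M)=\{\xi\in\mathbb R^k:\text{(3) is solvable for every }u\in[-1,1]^r\}.$$

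Inequalities and free unknowns are brought to this form by slacks and differences. In an additive system $u_e$ may be used repeatedly, since it can be copied into an unknown. An additive system becomes multiplicative, with the same $V$ and $\Gamma$, if each $u_e$ is multiplied by a new unknown that is required to equal 1.

## 3. Sets of strong optimal solutions

This section shows how to turn a multiplier system into an IvLP problem, and derives the dichotomy. The first step is to impose linear equations on a solution without making optimality any easier to achieve.

**Lemma 3.1.** *Let $Q$ be $(\mathbf b)$ or $(\mathbf c)$. Given an IvLP problem $\mathcal P$ and a rational system $Gx=\beta$, one can construct in polynomial time a problem $\mathcal P'$ of the same type and a rational vector $v^*$, possibly empty, such that*
$$S_Q(\mathcal P')=\{(x,v^*):x\in S_Q(\mathcal P),\ Gx=\beta\}.$$
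*If $Q=(\mathbf b)$ and the costs of $\mathcal P$ are thin, so are those of $\mathcal P'$.*

**Proof.** It suffices to treat one affine equation $f(x)=0$ by adding a bounded number of rows and columns.

*Case 1: $Q=(\mathbf b)$, type B or C.* Add the rows
$$f(x)\le[0,1],\qquad-f(x)\le[0,1].$$
Let $x\in S_Q(\mathcal P')$. Choosing both new right-hand sides equal to 0 gives $f(x)=0$. Now choose both equal to 1, together with any old right-hand side. The new rows are then inactive, so their multipliers vanish. Hence $x\in S_Q(\mathcal P)$ by Lemma 2.1. Conversely, adding constraints that an optimal point satisfies preserves its optimality.

*Case 2: $Q=(\mathbf b)$, type A.* Add variables $v_+,v_-\ge0$ of cost 0 and the two rows
$$\pm f(x)+[1,2]\,v_\pm=[1,2].$$
Let $(x,v)\in S_Q(\mathcal P')$. Feasibility for the right-hand sides 1 and 2 gives
$$\pm f(x)+v_\pm\le1,\qquad\pm f(x)+2v_\pm\ge2.$$
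Subtracting yields $v_\pm\ge1$, and then $\pm f(x)\le0$. Thus $f(x)=0$ and $v_\pm=1$.

Whenever $(x,v)$ is optimal, the reduced cost of $v_\pm$ is zero. This reduced cost is a positive multiple of the multiplier of the corresponding new row. So both new multipliers vanish, and $x\in S_Q(\mathcal P)$. For the converse, take $v_\pm=1$, choose each new coefficient equal to its right-hand side, and give the new rows zero multipliers.

*Case 3: $Q=(\mathbf c)$.* Add variables $v_1,\dots,v_4\ge0$, each of cost $[0,1]$, and the equation
$$f(x)+v_1+v_2-v_3-v_4=0.$$
These constraints have thin data, so they can be written in any of the three types.

Let $(x,v)\in S_Q(\mathcal P')$. If $v_1>0$, give $v_1$ cost 1 and $v_2$ cost 0. Moving the value of $v_1$ to $v_2$ then improves the objective and preserves feasibility, whatever $A$ and $b$ are. So $v_1=0$. By symmetry $v=0$, and hence $f(x)=0$.

Next give all new variables cost 0. Every feasible point of a realization of $\mathcal P$ then extends to a feasible point of the enlarged program with the same objective value. Hence $x\in S_Q(\mathcal P)$. Conversely, if $x$ is optimal and $f(x)=0$, then $(x,0)$ is optimal for all nonnegative new costs. □

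**Theorem 3.1.** *Fix a type, and let $Q$ be $(\mathbf b)$, $(\mathbf c)$ or $(\mathbf b,\mathbf c)$. Let $\mathcal M$ be a multiplier system that is convex if the type is B or C, and additive if $Q=(\mathbf c)$. One can construct in polynomial time an IvLP problem $\mathcal P$ of this type and a rational affine map $L$ such that*
$$S_Q(\mathcal P)=\{(\xi,L(\xi)):\xi\in V(\mathcal M)\cap D_k\}.$$

**Proof.** If $\mathbf b\in Q$, make $\mathcal M$ multiplicative. In this case our costs will be thin, so $(\mathbf b)$- and $(\mathbf b,\mathbf c)$-strong optimality will coincide. We may therefore assume that $Q$ is $(\mathbf b)$ or $(\mathbf c)$.

Put $g_{0j}=-\sum_{e=1}^Eg_{ej}$ and $h_{0j}=0$. Take variables $x_{ej}$ for $0\le e\le E$ and $0\le j\le k$, with costs $h_{ej}$. If $Q=(\mathbf c)$, add $[-1,1]$ to the cost of $x_{e0}$ for $1\le e\le r$. For types B and C the rows are
$$\sum_{e=0}^E\sum_{j=0}^k(g_{ej})_i\,x_{ej}\le0\qquad(i=1,\dots,N),\tag{4a}$$
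$$\sum_{j=0}^k[-1,1]\,x_{ej}\le0\qquad(e=0,\dots,E),\tag{4b}$$
$$x_{00}\le1,\qquad-x_{00}\le-1.\tag{4c}$$
If $Q=(\mathbf b)$ and $i\le r$, add $[-1,1]$ to the coefficient of $x_{i0}$ in row $i$ of (4a), and replace the right-hand side of this row by $[-1,1]$.

For type A, turn all these rows into equations and add the following nonnegative variables of cost 0. A variable $t_i$ has coefficient 1 in row $i$ of (4a). For $\gamma=(i,i')\in\Gamma$, variables $t_\gamma$ and $t'_\gamma$ have coefficient $-1$ in rows $i$ and $i'$ of (4a), respectively. They also occur in a new row
$$[0,1]\,t_\gamma+[-1,0]\,t'_\gamma=0.\tag{4d}$$

In every case, a choice of the data in $Q$ amounts to a choice of $u\in[-1,1]^r$. Let $x(\xi)$ be the point with $x_{ej}=\xi_j$ for all $e,j$ and with all $t$-variables zero. These points form a rational affine subspace, and $x(\xi)$ is infeasible if $\xi\notin D_k$. Apply Lemma 3.1 to the equations of this subspace. The theorem then follows from the claim below, with $L$ listing all coordinates other than $x_{01},\dots,x_{0k}$.

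*Claim.* For $\xi\in D_k$ and $u\in[-1,1]^r$, the point $x(\xi)$ is optimal in (4) for some admissible matrix if and only if (3) is solvable at $(\xi,u)$.

"Only if": Take multipliers as in Lemma 2.1. Let $w$ be those of (4a) and $y_e$ those of (4b), and let $a_{ej}$ be the chosen coefficients in (4b).

In types B and C we have $w\ge0$ directly. In type A, $w_i$ is the reduced cost of $t_i$, so again $w\ge0$. If (4d) has coefficients $a\ge0\ge a'$ and multiplier $\eta$, the reduced costs of $t_\gamma$ and $t_\gamma'$ give $w_i\le a\eta$ and $w_{i'}\le a'\eta$. One of these bounds is nonpositive, so $w_iw_{i'}=0$.

The double sum in (4a) vanishes at $x(\xi)$. Suppose that $Q=(\mathbf b)$ and $i\le r$, and let $\alpha_i$ be the number added to the coefficient of $x_{i0}$. Complementary slackness gives $\alpha_iw_i=u_iw_i$. Thus, for both choices of $Q$ and for $e\ge1$, the reduced cost of $x_{ej}$ is $f_{ej}+y_ea_{ej}$, where
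$$f_{e0}=g_{e0}^Tw+h_{e0}+\pi_e,\qquad f_{ej}=g_{ej}^Tw+h_{ej}\quad(j\ge1).\tag{5}$$
By (1),
$$0=\sum_j\xi_jf_{ej}+y_e\sum_ja_{ej}\xi_j.$$
The last term vanishes by complementary slackness for (4b). What remains is equation $e$ of (3).

"If": Let $w$ solve (3), and use it as the multiplier vector of (4a). If $Q=(\mathbf b)$, choose $\alpha_i=u_i$. Give the two rows (4c) nonnegative multipliers whose difference is
$$\pi_0=-\sum_j\xi_j\,g_{0j}^Tw.$$
Define $f_{ej}$ by (5), now also for $e=0$. Then $\sum_j\xi_jf_{ej}=0$ for every $e\ge0$. In (4b) choose
$$y_e=1+\max_j|f_{ej}|,\qquad a_{ej}=-f_{ej}/y_e.$$
In (4d) choose $(a,a',\eta)=(1,0,w_i)$ if $w_{i'}=0$, and $(a,a',\eta)=(0,-1,-w_{i'})$ otherwise.

All rows now hold with equality at $x(\xi)$. All reduced costs vanish, except that $t_i$ has reduced cost $w_i\ge0$. By Lemma 2.1, $x(\xi)$ is optimal. □

We can now prove the first main result.

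**Theorem 3.2.** *Fix one of the types A, B, C and a nonempty $Q$.*

*(i) If $\mathbf A\in Q$, then $S_Q(\mathcal P)$ is a finite union of closed rational polyhedra for every $\mathcal P$.*

*(ii) If $\mathbf A\notin Q$, then $S_Q(\mathcal P)$ is a semialgebraic subset of $D_n$. Conversely, for every semialgebraic set $S\subseteq D_k$ there are a problem $\mathcal P$ of the given type and a rational affine map $L$ with*
$$S_Q(\mathcal P)=\{(\xi,L(\xi)):\xi\in S\}.$$
*Both can be computed in polynomial time from a quantifier-free formula for $S$.*

**Proof.** (i) The least and greatest values of $Ax$ over $\mathbf A$ are
$$\underline\rho(x)=A_cx-A_\Delta|x|,\qquad\overline\rho(x)=A_cx+A_\Delta|x|.$$
Put $(\beta,\beta')=(\overline b,\underline b)$ if $\mathbf b\in Q$, and $(\beta,\beta')=(\underline b,\overline b)$ otherwise. Feasibility under the quantifiers of $Q$ means that $x\in D_n$ and $\overline\rho(x)\le\beta'$, and in type A also that $\underline\rho(x)\ge\beta$. Call this set $F$. For $x\in F$ let
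$$K(x)=\{i:\underline\rho_i(x)\ge\beta_i\},\qquad J(x)=\{j:x_j=0\},$$
except that $J(x)=\emptyset$ in type B.

If $\mathbf b\notin Q$, we may always answer a matrix $A$ by $b_i=\max(A_{i,\cdot}x,\underline b_i)$. This choice is forced in type A. In types B and C it gives the smallest feasible set containing $x$. With this convention, the rows in $K(x)$ are always active. Every other row is inactive for a suitable choice of its own universally quantified data.

Additional active rows only shrink the tangent cone. Therefore $x\in F$ is $Q$-strong optimal exactly when the following holds. For every choice of the rows in $K(x)$, and for every $c\in\mathbf c$ if $\mathbf c\in Q$ or some $c\in\mathbf c$ if $\mathbf c\notin Q$, the function $c^Td$ is nonnegative on the cone
$$A_{i,\cdot}d\le0\quad(i\in K(x)),\qquad d_j\ge0\quad(j\in J(x)).$$
In type A the first group consists of equations.

This condition depends only on the pair $(K(x),J(x))$, and it survives enlargement of either set. So $S_Q(\mathcal P)$ is the union, over the pairs $(K,J)$ that satisfy it, of the sets
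$$\{x\in F:\underline\rho_i(x)\ge\beta_i\ (i\in K),\ x_j=0\ (j\in J)\}.$$
Each of these meets each closed orthant in a rational polyhedron.

(ii) The first assertion follows from the Tarski–Seidenberg theorem [17]. For the converse we homogenize a quantifier-free formula $\varphi(\xi)$ for $S$, in the spirit of disjunctive programming [18]. Give each subformula $\chi$ an unknown $\lambda_\chi\ge0$. Require $\lambda_\varphi=1$ and
$$\begin{array}{ll}
p(\xi)\lambda_\chi\ge0&\text{if }\chi\text{ is }p\ge0,\\
p(\xi)\mu_\chi\ge\lambda_\chi,\ \ \mu_\chi\ge0&\text{if }\chi\text{ is }p>0,\\
\lambda_\chi\le\lambda_{\chi'},\ \ \lambda_\chi\le\lambda_{\chi''}&\text{if }\chi=\chi'\wedge\chi'',\\
\lambda_\chi\le\lambda_{\chi'}+\lambda_{\chi''}&\text{if }\chi=\chi'\vee\chi''.
\end{array}$$
In any solution, $\lambda_\chi>0$ implies $\chi$, by induction. Conversely, suppose that $\varphi(\xi)$ holds. Let each $\lambda_\chi$ be the truth value of $\chi$, and take $\mu_\chi=1/p(\xi)$ at true strict atoms and $\mu_\chi=0$ at false ones. This is a solution.

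By (E1) we obtain a convex multiplier system with $r=0$ and $V(\mathcal M)=S$. Theorem 3.1 applies to it for every type and all three concepts. □

The map $\xi\mapsto(\xi,L(\xi))$ is an affine isomorphism onto its image. Thus the solution set can be a circle, an open disc or a smooth closed surface of any genus.

**Corollary 3.1.** *Fix a type, and let $Q$ be $(\mathbf b)$, $(\mathbf c)$ or $(\mathbf b,\mathbf c)$. Every real algebraic number $\theta\ge0$ is a coordinate of the unique $Q$-strong optimal solution of some problem with rational data. There are problems of size polynomial in $k$ whose unique $Q$-strong optimal solution has a coordinate of degree $2^k$ over $\mathbb Q$.*

**Proof.** Apply Theorem 3.2(ii) to $\{\theta\}$, and to the set defined by $\xi\ge0$, $\xi_1^2=2$ and $\xi_{j+1}^2=\xi_j$ for $j<k$. □

**Remark 3.1.** Universality does not need wide intervals. In Theorem 3.2(ii), nonthin intervals occur only in (4b) and in Lemma 3.1. For any rational $\varepsilon>0$, we may replace $[-1,1]$, $[0,1]$ and $[1,2]$ there by $[-\varepsilon,\varepsilon]$, $[0,\varepsilon]$ and $[1,1+\varepsilon]$. The same proofs, with the new endpoints and with $y_e$ divided by $\varepsilon$, give the same solution set.

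## 4. Existence and checking of strong optimal solutions

Throughout this section, $Q$ is $(\mathbf b)$, $(\mathbf c)$ or $(\mathbf b,\mathbf c)$. The *existence problem* asks whether $S_Q(\mathcal P)\ne\emptyset$. The *checking problem* asks whether a given rational point lies in $S_Q(\mathcal P)$. We first prove the upper bounds and then three matching encodings.

**Lemma 4.1.** *A formula defining $S_Q(\mathcal P)$ can be computed in polynomial time, with prefix $\forall\exists^\ell$ in type A, with prefix $\forall^\ell\exists^\ell$ in type A when $Q=(\mathbf c)$, and with prefix $\forall^\ell$ in types B and C.*

**Proof.** Fix $x$ and the data in $Q$. Following [11], we treat $Z_i=y_iA_{i,\cdot}$ as a new unknown. Consider these conditions on rows $a_i,Z_i$ and vectors $y,s$:
$$x\in D_n,\quad a_i\in\mathbf A_{i,\cdot},\quad a_ix\le b_i\quad(\text{equality in type A}),\tag{6a}$$
$$Z_i\in y_i\mathbf A_{i,\cdot},\quad Z_ix=y_ib_i\quad(\text{and }y_i\ge0\text{ in types B, C}),\tag{6b}$$
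$$s=c+\sum_iZ_i^T,\quad s\text{ satisfies (1)}.\tag{6c}$$
If $\mathbf c\notin Q$, then $c\in\mathbf c$ is a further unknown. If $\mathbf b\notin Q$, then $b\in\mathbf b$ is an unknown in (6a), and the equation in (6b) is replaced by $Z_ix\in y_i\mathbf b_i$.

System (6) is solvable exactly when $x$ is optimal for some choice of the remaining data. One direction is Lemma 2.1. For the other, use the row $Z_i/y_i$ with right-hand side $Z_ix/y_i$ when $y_i\ne0$. When $y_i=0$, use the row and right-hand side from (6a).

In type A, membership in $y_i$ times an interval is a disjunction of linear conditions, according to the sign of $y_i$. Quantifying universally over the data in $Q$ gives the prefix $\forall\exists^\ell$. If $Q=(\mathbf c)$, the conditions are jointly linear in $c$ and the unknowns.

In types B and C, (6) is a system of linear inequalities. The costs for which it is solvable form a convex set. If $\mathbf b\in Q$, suppose that it is solvable for two choices of the data that differ only in one right-hand side, with values $b_i'<b_i''$. Let $b_i$ lie between them. The solution of (6a) for $b_i'$ also works for $b_i$. The quantity $Z_ix-y_ib_i$ is nonpositive at the first solution and nonnegative at the second. So a convex combination of the two solves (6b) and (6c) for $b_i$.

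Changing one coordinate at a time, we see that it suffices to test the vertices of the box of data in $Q$. Write (6) as $Hz\le h$. By Farkas' lemma, $x\notin S_Q(\mathcal P)$ exactly when, at some vertex, there is $\lambda\ge0$ with $\lambda^TH=0$ and $\lambda^Th<0$. Each universally quantified entry $\theta$ occurs affinely in $H$ and $h$. Replace the product $\theta\lambda$ by a new vector $\lambda^\theta$, subject to
$$\lambda^\theta=\underline\theta\lambda\ \vee\ \lambda^\theta=\overline\theta\lambda.$$
This gives an $\exists^\ell$ formula for the complement of $S_Q(\mathcal P)$. □

**Lemma 4.2.** *From a formula $\Phi(\xi)$ with prefix $\forall\exists^\ell$, one can compute in polynomial time a multiplicative system $\mathcal M$ with $V(\mathcal M)=\{\xi:\Phi(\xi)\}$.*

**Proof.** Let $v_1,\dots,v_d$ be the universal variables. By (E1), we may assume that they occur only in equations $z'=v_tz''$. Introduce one more universal variable $v_0$. Replace these equations by $v_0z'=v_tz''$, and add the disjunct $v_0=0$ to the whole formula. The vectors $(v_1/v_0,\dots,v_d/v_0)$ with $v\in[-1,1]^{d+1}$ and $v_0\ne0$ exhaust $\mathbb R^d$. So we may restrict $v$ to this cube.

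Apply (E2) and then (E1). In every product $v_tz''$, write $z''$ as a difference of two new nonnegative unknowns, and name the two resulting products. The quantifier-free part becomes
$$\psi\ \wedge\ \bigwedge_{e=1}^r\bigl(w_e\ge0\ \wedge\ f_e=v_{t(e)}w_e\bigr).\tag{7}$$
Here the $w_e$ and $f_e$ are distinct unknowns. The formula $\psi$ does not contain $v$, and its atoms are nonstrict and linear, with coefficients affine in $\xi$.

A parameter of a multiplicative system may occur only once. We therefore replace each $v_{t(e)}$ by an independent parameter $u_e\in[-1,1]$, and replace $\psi$ by
$$\psi\ \vee\bigvee_{e\ne e',\ t(e)=t(e')}\bigl(w_e=w_{e'}\ \wedge\ f_e-f_{e'}=1\bigr),\tag{8}$$
where the pairs are ordered.

Suppose that $u_e>u_{e'}$ for one of these pairs. Then the new formula is solvable: put $w_e=w_{e'}=1/(u_e-u_{e'})$, set the other $w$-unknowns to zero, and define each $f$-unknown by its product. Otherwise all copies of each $v_t$ agree. Then no added disjunct can hold, and the new formula is equivalent to (7).

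Hence the new formula is solvable for all $u$ if and only if $\Phi(\xi)$ holds. Applying (E3) to (8) gives $\mathcal M$. □

The next proof adapts Sontag's idea [16] of replacing a linear real quantifier by a Boolean one. Our coefficients depend on the real parameter $\xi$, so the Boolean variables select equations instead of binary digits.

**Lemma 4.3.** *From a formula $\Phi(\xi)$ with prefix $\forall^\ell\exists^\ell$, one can compute in polynomial time an additive system $\mathcal M$ with $V(\mathcal M)=\{\xi:\Phi(\xi)\}$.*

**Proof.** Write $\Phi$ as $\forall v\,\exists z\,\varphi$. In each atom, multiply the part not involving $(v,z)$ by a new universal variable $v_0$. Add the disjunct $v_0\le0$. This gives an equivalent formula. Renumber its universal variables as $v\in\mathbb R^d$.

Fix $\xi$, and call $v$ *bad* if no $z$ satisfies $\varphi$. The bad set is invariant under positive scaling. If it is nonempty, it therefore meets $[-1,1]^d$.

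Let $q_1,\dots,q_M$ list the affine functions of $(v,z)$ in the atoms, together with the functions $v_t\pm1$. A *circuit* is a minimal set $I$ such that the $z$-parts of the $q_i$, $i\in I$, are linearly dependent. The dependency is unique up to a factor, and it combines these $q_i$ into an affine function $f_I(v)$. The equations $q_i(v,z)=0$, $i\in I$, are solvable in $z$ exactly when $f_I(v)=0$.

By Motzkin's transposition theorem, a set of atoms has no common solution $z$ exactly when some nonnegative combination of them cancels $z$ and either is negative, or is zero and involves a strict atom. Such a combination is a sum of nonnegative combinations that cancel $z$ and are supported on circuits. At least one summand is again a certificate of the same kind. Thus badness depends only on the signs of the numbers $f_I(v)$.

Consider a bad point of the cube and the set of all points with the same signs. This set lies in the cube, because the functions $v_t\pm1$ are among the $f_I$. It is therefore the relative interior of a polytope. So it contains the mean of $d+1$ vertices of this polytope, with repetitions allowed. Each vertex is the only common zero of $d$ of the functions $f_I$.

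Now take unknowns $v$, $v^s$ and $z^{st}$, for $0\le s\le d$ and $1\le t\le d$. Let $\sigma$ be a sign vector indexed by the triples $e=(s,t,i)$, and consider the linear system
$$(d+1)v=\sum_sv^s,\qquad q_i(v^s,z^{st})=0\quad\text{whenever }\sigma_{(s,t,i)}=1.\tag{9}$$
If a bad point exists, choose $\sigma$ to select the $d$ circuits for each of the $d+1$ vertices. Then (9) is solvable, and all its solutions have the same bad $v$. Consequently, $\Phi(\xi)$ holds if and only if, for every $\sigma$,

> (9) is unsolvable, or it has a solution for which $\exists z\,\varphi(\xi,v,z)$ holds.

The first alternative says that some multipliers $\lambda$ combine the equations into $0=1$, with $\sigma_e=1\vee\lambda_e=0$ for each $e$. In the second, the selection is expressed by requiring, for each $e$, that $\sigma_e=-1$ or equation $e$ holds. We obtain a single formula of polynomial size, valid for all $\xi$. It is linear in its unknowns and has the additional atoms $\sigma_e=\pm1$.

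Apply (E2) and (E1), treating these additional atoms as fixed truth values. Then replace $\sigma_e=1$ by $u_e\ge0$, and $\sigma_e=-1$ by $u_e\le0$. At a vertex $u=\sigma$ of the cube nothing changes. At any other $u$, take $\sigma_e=1$ if $u_e\ge0$ and $\sigma_e=-1$ otherwise. Every additional atom true at $\sigma$ remains true at $u$. So solvability for all $u$ is equivalent to solvability for all $\sigma$. Finally, apply (E3). □

**Lemma 4.4.** *From a formula $\Phi(\xi)$ with prefix $\forall^\ell$, one can compute in polynomial time a convex additive system $\mathcal M$, with one additional parameter $\kappa$, that has the following properties. If $\Phi(\xi)$ is false, then $(\xi,\kappa)\notin V(\mathcal M)$ for every $\kappa$. If $\Phi(\xi)$ is true, then $(\xi,\kappa)\in V(\mathcal M)$ for all large $\kappa$. If $\Phi$ has no free variables, a sufficiently large positive integer $\kappa$ can be computed in polynomial time.*

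**Proof.** By (E2), the negation of $\Phi$ can be written as $\exists z\,\psi$, where $\psi$ has atoms $q_t(\xi)^Tz\ge\eta_t$ for $t=1,\dots,r$. Call a set $T$ of atoms *sufficient* if declaring exactly these atoms true makes $\psi$ true. By Farkas' lemma, $\Phi(\xi)$ holds if and only if every sufficient set supports a vector $\lambda\ge0$ with $\sum_t\lambda_tq_t(\xi)=0$ and $\sum_t\lambda_t\eta_t\ge1$.

Take nonnegative unknowns $\lambda_t$ for the atoms and $\nu_\chi$ for all subformulas, and require
$$\begin{gathered}
2\nu_t=1+u_t,\qquad\lambda_t\le\kappa\nu_t,\\
\nu_{\chi\wedge\chi'}\ge\nu_\chi+\nu_{\chi'}-1,\qquad\nu_{\chi\vee\chi'}\ge\nu_\chi,\qquad\nu_{\chi\vee\chi'}\ge\nu_{\chi'},\\
\sum_t\lambda_tq_t(\xi)=0,\qquad\sum_t\lambda_t\eta_t\ge\nu_\psi.
\end{gathered}\tag{10}$$
For fixed $(\xi,\kappa)$ this system is jointly linear in $(u,\lambda,\nu)$. So it is solvable throughout the cube if and only if it is solvable at every vertex.

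At a vertex, put $T=\{t:u_t=1\}$. If $T$ is not sufficient and $\kappa\ge0$, then $\lambda=0$ and the truth values $\nu$ solve (10). If $T$ is sufficient, every solution has $\nu_\psi\ge1$ and $\lambda_t=0$ outside $T$. Thus $\lambda$ is a Farkas certificate for $T$. Conversely, such a certificate and the truth values solve (10) once $\kappa\ge\max_t\lambda_t$.

There are finitely many sets $T$, so the first two assertions follow after applying (E1). Without free variables, the certificates can be chosen as basic solutions of rational linear systems. Cramer's rule gives a common bound for them of polynomial bit length. □

Together with Theorem 3.1, these lemmas give the second main result.

**Theorem 4.1.** *Under polynomial-time many-one reductions, the existence and checking problems are complete for the following classes. Each entry holds separately for every type and concept in its row.*

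| Type | Concept $Q$ | Existence | Checking |
|---|---|---|---|
| A | $(\mathbf b)$, $(\mathbf b,\mathbf c)$ | $[\exists\forall\exists^\ell]$ | $[\forall\exists^\ell]$ |
| A | $(\mathbf c)$ | $[\exists\forall^\ell\exists^\ell]$ | $\Pi_2^p$ |
| B, C | $(\mathbf b)$, $(\mathbf c)$, $(\mathbf b,\mathbf c)$ | $[\exists\forall^\ell]$ | $\mathrm{coNP}$ |

**Proof.** For membership, take the formula of Lemma 4.1. Either prefix it by $\exists x$, or substitute the given rational point and use (2).

For hardness of existence, let $\exists\xi\,\Phi(\xi)$ have the stated prefix. After replacing $\xi$ by a difference of two vectors, we may assume that the sentence, if true, has a nonnegative witness. Apply Lemma 4.2, 4.3 or 4.4, according to the row of the table. The resulting system satisfies the hypotheses of Theorem 3.1 for that row. The constructed problem has a $Q$-strong optimal solution exactly when the sentence is true.

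For hardness of checking, apply the same constructions to a sentence $\Phi$ with prefix $\forall\exists^\ell$, $\forall^\ell\exists^\ell$ or $\forall^\ell$, respectively. In the first two rows $k=0$, so Theorem 3.1 supplies one explicit rational candidate. In the last row take the candidate $(\kappa,L(\kappa))$, with $\kappa$ computed by Lemma 4.4. In each case the candidate is $Q$-strong optimal exactly when $\Phi$ is true. □

A block of variables may be empty, and an unmarked block may happen to occur linearly. With (2), this gives the following lower bounds in terms of standard classes.

**Corollary 4.1.** *All nine existence problems are $\exists\mathbb R$-hard and $\Sigma_2^p$-hard. Those of type A are $\Sigma_3^p$-hard. For type A with $Q=(\mathbf b)$ or $(\mathbf b,\mathbf c)$, existence is $\exists\forall\mathbb R$-hard, and checking is both $\forall\mathbb R$-hard and $\Pi_2^p$-hard.*

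The test in [4, Theorem 4.2] examines one linear system for each sign vector. Consider any criterion that requires solvability, or unsolvability, of every member of such a family. If the sign vectors have polynomial length and each system is computable in polynomial time, the criterion places the checking problem in coNP. For $(\mathbf b)$- or $(\mathbf b,\mathbf c)$-strong optimality in type A, it would therefore imply $\exists\mathbb R=\mathrm{NP}=\mathrm{coNP}$.

There is also an obstruction that needs no complexity assumption.

**Corollary 4.2.** *There are a type A problem with thin costs and a rational point $x^*$ such that $x^*$ is not $(\mathbf b)$-strong optimal, although for every rational $b\in\mathbf b$ it is optimal for some $A\in\mathbf A$.*

**Proof.** Apply Lemma 4.2 to the false sentence $\forall v_1\,(v_1^2\ne2)$. The resulting system is unsolvable precisely when $u$ consists of consistent copies of $v_0$ and $v_1$ with $v_0\ne0$ and $v_1^2=2v_0^2$. Both variables have copies in $u$, so no such $u$ is rational. Now apply Theorem 3.1, and let $x^*$ be its single candidate. The claim in that proof and the converse direction in Case 2 of Lemma 3.1 hold for each right-hand side separately. This gives the assertion. □

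## 5. Illustrative examples

The first example shows both devices of Section 3 in four variables.

**Example 1.** Consider the type C problem
$$\begin{aligned}
\min\ &-2x_1-x_3+2x_4\\
\text{s.t. }\ &x_2-x_3+x_4\le1,\\
&[-1,1]x_1+[-1,1]x_2\le0,\\
&[-1,1]x_3+[-1,1]x_4\le0,\\
&\pm(x_1-1)\le[0,1],\quad\pm(x_4-1)\le[0,1],\quad\pm(x_2-x_3)\le[0,1],\\
&x\ge0.
\end{aligned}$$
As in Lemma 3.1, a $(\mathbf b)$-strong optimal solution has the form $(1,t,t,1)$ with $t\ge0$, and it must be optimal without the last six rows.

Let $w$ be the multiplier of the first row. Before the next two rows contribute, the reduced costs are $(-2,\ w,\ -1-w,\ 2+w)$. Complementary slackness for those two rows leaves the conditions
$$-2+tw=0,\qquad t(-1-w)+2+w=0.$$
Hence $w=t=\sqrt2$. Conversely, choose the coefficients
$$\tfrac14\,(2,\ -\sqrt2),\qquad\tfrac14\,(1+\sqrt2,\ -2-\sqrt2)$$
in these rows, each with multiplier 4. The first three rows are then active and all reduced costs vanish. Thus all interval endpoints are integers, but the only $(\mathbf b)$-strong optimal solution is $(1,\sqrt2,\sqrt2,1)^T$.

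The second example shows why the reduction to vertices in Lemma 4.1 fails for equations.

**Example 2.** Consider
$$\min x_1\quad\text{s.t. }[-1,1]\,x_1=[-1,1],\quad x_1\ge0,$$
and let $x_1^*=1$. Feasibility of this point forces the coefficient to equal $b$. For $b\ne0$ it is the only feasible point, so it is optimal. For $b=0$ the point $x_1=0$ is feasible and better. So $x^*$ passes the test at both endpoints of $\mathbf b$, but it is not $(\mathbf b)$-strong optimal. Corollary 4.2 shows that in larger problems all exceptional right-hand sides can be irrational.

## 6. Conclusion

The quantifier on the matrix divides the seven strong optimality concepts into two groups. With a universally quantified matrix, the solution sets are finite unions of polyhedra. With an existentially quantified matrix, they reproduce every semialgebraic set compatible with the sign restrictions, up to additional coordinates that are affine functions of the original ones. For the second group we determined the complexity of existence and of checking in all three types. With inequalities, a given point can be checked at the vertices of the data box, yet existence is $\exists\mathbb R$-hard. With equations and a universally quantified right-hand side, even checking is $\forall\mathbb R$-hard.

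Lemma 3.1 needs a universal quantifier, so our construction does not apply to weak optimality. We have also not classified the existence problems in which $\mathbf A\in Q$. Finally, the programs constructed here are highly degenerate. It would be useful to know which nondegeneracy or network assumptions exclude universality.
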